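\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{The Game Miner's Profit Bound:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before playing a finite game, two players each offer an outcome-contingent contract to an outside party, the game miner, who publicly accepts at most one. Transfers are unrestricted, and randomization occurs only in the final game. Bono and Wolpert bounded the miner's subgame perfect equilibrium profit by the largest gap between a player's best commitment payoff and his minmax payoff. We derive this bound from a single deviation, in which the winning player offers the null contract instead. We also write down and verify an equilibrium that attains the bound in every game. The same observation gives their bound for a miner who makes offers that it is weakly dominant to accept. That bound can be approached under a suitable selection of equilibria, but it cannot always be attained.
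\end{abstract}

\section{Introduction}

\subsection{How Much Can Be Mined}

A public contract with an outsider changes a player's incentives, and through them his opponent's behavior. Bono and Wolpert \cite{BW} call an outsider who profits from such contracts a \emph{game miner}, and they ask how large her profit can be. A small game shows what is involved.

\begin{example}\label{ex:entry}
Airlines $A$ and $B$ each decide whether to open a route that can support only one of them. With $A$ choosing the row, their profits are
\[
\begin{array}{c|cc}
 & \text{In} & \text{Out}\\ \hline
\text{In} & -1,-1 & 2,0\\
\text{Out} & 0,2 & 0,0
\end{array}
\]
A miner $G$ will sign with at most one airline. Each offers to hand her all of its profits and losses on the route. The airline that signs is then indifferent about entering, so it is an equilibrium for it to enter and for its rival to stay out. Either offer is therefore worth $2$ to $G$. An airline gains nothing by lowering its offer, since $G$ would turn to the rival.

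No equilibrium pays $G$ more. The signer's route earns at most $2$, and the signer could have secured $0$ by promising $G$ nothing.
\end{example}

This reasoning works in any finite two-player game. Let $\M_i$ be the most that player $i$ can earn while his opponent best responds, and let $v_i$ be the least he can earn while he best responds himself. Suppose that the players make the offers, that transfers are unrestricted, and that $G$ accepts at most one offer. Then her largest subgame perfect equilibrium payoff, with randomization only in the final game, is
\[
\max_{i}\,(\M_i-v_i).
\]
This is the main bound of \cite{BW}, their Proposition 5. Our purpose is to give a short proof of both the inequality and its attainment. The only outside result we use is Nash's theorem that every finite game has an equilibrium in mixed strategies \cite{Nash}.

\subsection{Related Literature}

The only earlier proof we know is the one in \cite{BW}. It fixes the players' behavior in all post-contract games. Relative to that behavior, it introduces each player's best contract, the rival contract that harms him most, and his willingness to pay to move from one to the other. It then argues that the winner outbids his rival by a minimal increment, and finally optimizes over the behavior that was fixed. Our proof of the inequality has none of these steps. It does not refer to the losing bid or to the optimality of the miner's choice, and it does not need extremal contracts to exist.

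Several ingredients do come from \cite{BW}. Contracts that make the signer indifferent, and constant shifts of contracts, appear in the proofs of their Propositions 1 and 2. The discussion after their Proposition 5 describes an extremal equilibrium in which the loser's offer serves as a threat; we supply the contracts and check the deviations. The inequality in Section~\ref{sec:offers} is proved by their own argument, in shortened form.

The economic ideas are older. The number $\M_i$ is the highest payoff of a leader who commits to a mixed strategy, studied by von Stengel and Zamir \cite{vSZ}. Offers that leave the bidder a constant payoff are the familiar device of selling the firm, and they resemble the truthful bids of Bernheim and Whinston \cite{BeWh}. That a buyer will pay his own valuation plus the harm he avoids is central to auctions with externalities \cite{JM,JMS}. Segal \cite{Segal} studies a principal who threatens agents with their worst outside options, and Spiegler \cite{Spiegler} a third party who extracts the surplus from an interaction. Monderer and Tennenholtz \cite{MT} create dominant strategies with promises that need not be paid in equilibrium, as we do in Section~\ref{sec:offers}. Ram\'irez et al.\ \cite{RKNWJ} examine related fee-extraction schemes, including their performance against learning agents.

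\subsection{Overview}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:max} records two observations about contracts. Section~\ref{sec:one} proves the main result. Section~\ref{sec:offers} treats a miner who makes the offers herself. Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Notation}\label{sec:notation}

The game $\Gamma$ has players $A$ and $B$, finite action sets $X_A$ and $X_B$, and payoff matrices $U_A$ and $U_B$. We write $j$ for the opponent of $i$. At a mixed profile $\sigma=(\sigma_A,\sigma_B)$, player $i$ expects $u_i(\sigma)=\sigma_A^TU_i\sigma_B$.

Let $E_i$ be the set of mixed profiles at which $i$ is playing a best response in $\Gamma$. This set is nonempty and compact, so we may define
\[
\M_i=\max_{\sigma\in E_j}u_i(\sigma),
\qquad
v_i=\min_{\sigma\in E_i}u_i(\sigma).
\]
Thus $v_i$ is the minmax payoff of $i$. A Nash equilibrium (NE) of $\Gamma$ lies in both $E_A$ and $E_B$, so $v_i\le \M_i$.

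A \emph{contract} for $i$ is any real matrix $D_i$ of the same size as $U_i$. Its entries are the payments from $i$ to the miner $G$ at each outcome. If the contract is signed, $i$'s payoff matrix in the \emph{post-contract game} is $U_i-D_i$, and $G$ expects $\sigma_A^TD_i\sigma_B$ from him. We call a player \emph{free} if he has signed no contract, or only the null contract $0$. The all-ones matrix is $\one$.

\section{Maximal Mining}\label{sec:max}

A free player keeps his original incentives, while a signer's incentives can be removed altogether. We need nothing else about contracts.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $i$ is free, every NE $\sigma$ of the post-contract game satisfies $u_i(\sigma)\ge v_i$ and $u_j(\sigma)\le\M_j$.
\item[(b)] If $j$ is free and $i$ signs $U_i-c\one$ for some $c\in\mathbb{R}$, every $\sigma\in E_j$ is an NE of the post-contract game. It pays $c$ to $i$ and $u_i(\sigma)-c$ to $G$.
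\end{enumerate}
\end{proposition}

\begin{proof}
In (a), player $i$ still has payoff matrix $U_i$, so $\sigma\in E_i$. In (b), player $i$ receives $c$ at every outcome, and $j$ is best responding.
\end{proof}

It follows that $\M_i$ is the largest sum that $i$ and $G$ can share in an NE, over all contracts between them, when $j$ is free. So it equals the maximum aggregate payoff, or \emph{maxagg}, in terms of which \cite{BW} state their bound.

\section{Bargaining Structures}

\subsection{$G$ Accepts at Most One Offer}\label{sec:one}

The bargaining game has three stages.
\begin{enumerate}
\item The players simultaneously offer contracts $D_A$ and $D_B$.
\item The miner publicly accepts one offer or neither.
\item The players play the post-contract game.
\end{enumerate}
As in \cite{BW}, choices in the first two stages are pure, and play in the third may be mixed. In a subgame perfect equilibrium (SPE), third-stage play is an NE after every history, $G$ chooses optimally after every pair of offers, and neither player gains by changing his offer.

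In \cite{BW}, third-stage play depends only on the accepted contract and its signer. Our upper bound does not use this restriction, and our construction obeys it.

\begin{proposition}[Main result]\label{prop:main}
For every finite two-player game $\Gamma$, the miner's largest SPE payoff in the game above is
\[
p=\max_{i\in\{A,B\}}(\M_i-v_i).
\]
\end{proposition}

\begin{proof}
\emph{No SPE pays more.} If $G$ accepts neither offer, she gets $0\le p$. Suppose she accepts the offer of $i$. Then $j$ is free, so by Proposition~\ref{prop:basic}(a) she and $i$ share at most $\M_i$. Had $i$ offered the null contract, he would have been free whatever $G$ did, and would have received at least $v_i$. So he keeps at least $v_i$, and $G$ gets at most $\M_i-v_i\le p$.

\medskip
\emph{Some SPE pays $p$.} Name the players so that $p=\M_A-v_A$. Choose $\sigma\in E_B$ with $u_A(\sigma)=\M_A$, and $\tau\in E_A$ with $u_A(\tau)=v_A$. Let the offers be
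\[
D_A=U_A-v_A\one,\qquad D_B=U_B-\bigl(u_B(\tau)-p\bigr)\one .
\]
Prescribe $\sigma$ if $G$ accepts $D_A$ from $A$, and $\tau$ if she accepts $D_B$ from $B$. By Proposition~\ref{prop:basic}(b), these are NE and each pays her $p$. In every other post-contract game, prescribe any NE. After each pair of offers, let $G$ take a most profitable option, with ties resolved in favor of $A$'s offer. She then accepts $D_A$ and earns $p$, while $A$ gets $v_A$ and $B$ gets $u_B(\sigma)\ge v_B$.

Suppose $i$ changes his offer. The offer of $j$ is still worth $p$ to $G$. If she takes it, $i$ gets exactly what he got before, namely $u_A(\tau)=v_A$ if $i=A$ and $u_B(\sigma)$ if $i=B$. If she does not, then $j$ is free and she collects at least $p$ from $i$. By Proposition~\ref{prop:basic}(a), this leaves $i$ at most $\M_i-p\le v_i$. In neither case does he gain.
\end{proof}

The proof gives the extremal contracts explicitly, as the next example illustrates.

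\begin{example}\label{ex:phone}
The opening game of \cite{BW} has actions $H$ and $L$ and payoffs
\[
U_A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
U_B=\begin{pmatrix}1/2&0\\0&1\end{pmatrix}.
\]
Here $\M_A=5/3$, $v_A=1$, $\M_B=1/2$ and $v_B=1/3$, so $p=2/3$. The offers are $D_A=U_A-\one$ and $D_B=U_B+\frac16\one$. The miner accepts $D_A$, after which $A$ plays $H$ with probability $2/3$ and $B$ plays $L$. Had she accepted $D_B$, both would have played $H$, and she would again have earned $2/3$.
\end{example}

\subsection{$G$ Makes the Offers}\label{sec:offers}

Now let $G$ publicly propose a contract to each player. The players simultaneously accept or reject, and then play an NE of the post-contract game. Given a selection of these equilibria, acceptance is \emph{weakly dominant} for $i$ if it is at least as good as rejection whichever decision $j$ makes. Let $W=\max_\sigma\,(u_A(\sigma)+u_B(\sigma))$.

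The first sentence below is Proposition 7 of \cite{BW}.\footnote{The last term of their formula is printed with $U_B$, although their proof shows that $U_A$ is meant. The minima in it must also be taken over mixed strategies. In matching pennies with stakes $\pm1$, pure strategies would give a bound of $-2$, whereas null contracts earn $0$.}

\begin{proposition}\label{prop:offers}
If acceptance is weakly dominant for both players and both accept, $G$ earns at most $W-v_A-v_B$. Conversely, for every $\varepsilon>0$ there are offers and a selection of equilibria under which acceptance is strictly dominant for both and $G$ earns at least $W-v_A-v_B-3\varepsilon$.
\end{proposition}

\begin{proof}
A player $i$ who rejects is free and gets at least $v_i$, so he gets at least $v_i$ by accepting. The three parties share at most $W$. This proves the bound.

For the converse, choose $\tau^i\in E_i$ with $u_i(\tau^i)=v_i$ for $i=A,B$. By continuity there is a profile $\rho$ with $u_A(\rho)+u_B(\rho)\ge W-\varepsilon$ such that $\rho_j\ne\tau^j_j$ for each player $j$ who has more than one action. Choose $f_i\in\mathbb{R}^{X_j}$ with
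\[
f_i\cdot\rho_j=v_i+\varepsilon,\qquad f_i\cdot\tau^j_j=\M_i+\varepsilon .
\]
This is possible because two distinct probability vectors are linearly independent. (If $j$ has only one action, then $v_i=\M_i$ and the two equations coincide.)

Offer $i$ the contract $D_i(x)=U_i(x)-f_i(x_j)$, under which his payoff does not depend on his own action. Then $\rho$ is an NE if both accept, and $\tau^j$ is an NE if $j$ alone rejects. Select these, and select any NE of $\Gamma$ if both reject. When $j$ accepts, $i$ gets $v_i+\varepsilon$ by accepting and $v_i$ by rejecting. When $j$ rejects, $i$ gets $\M_i+\varepsilon$ by accepting and at most $\M_i$ by rejecting. So acceptance is strictly dominant, and $G$ earns $u_A(\rho)+u_B(\rho)-v_A-v_B-2\varepsilon$.
\end{proof}

Unlike the bound in Proposition~\ref{prop:main}, this one is in general only a supremum.

\begin{example}
Let $U_A=\left(\begin{smallmatrix}3&1\\2&0\end{smallmatrix}\right)$ and $U_B=U_A^T$. Each player's first action is strictly dominant, and $W-v_A-v_B=6-1-1=4$. For $G$ to earn $4$, both players must take their first actions after both accept. Then $A$ receives the largest entry in the first column of $U_A-D_A$. He receives the same amount if he alone accepts, because $B$ then plays his dominant action. Weak dominance requires this amount to be at least $3$, which is $A$'s payoff when both reject. The same holds for $B$, so $G$ earns at most $0$, a contradiction.
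\end{example}

\section{Discussion}\label{sec:discussion}

Both upper bounds hold for one reason: a player can always stay free, and a free player earns at least his minmax payoff. The bounds therefore hold for every selection of post-contract equilibria. They also survive any restriction on contracts that leaves the null contract available.

The constructions need more. They use transfers of either sign, and they select among the many equilibria created by an indifferent signer. In Proposition~\ref{prop:main} the loser may also be making an offer that he would regret having accepted. In Example~\ref{ex:phone}, it would leave $B$ with $-1/6$, although he can guarantee himself $1/3$. Bono and Wolpert already raise this objection to the extremal equilibrium, and subgame perfection does not exclude it. We have not determined the miner's largest profit under refinements that rule out such offers, or when the offers themselves may be randomized.

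\end{document}
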